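\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}

\title{A Short Proof of the Sample Complexity of\\ Contextual Track-and-Stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-confidence best-arm identification in which a context is
observed before each draw and arms are ranked by their mean rewards averaged
over the contexts. The main theorem of \citet{KatoAriu} states that the expected
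stopping time of their Contextual Track-and-Stop algorithm asymptotically
matches the instance-specific lower bound. Their proof tracks a set of optimal
allocations. We give an elementary proof of about two pages. A first-order
condition shows that a closest alternative instance determines the allocation,
and it follows that the set is a single point. Two counting arguments then bound
the stopping time on each sample path, for all confidence levels at once. The
proof covers direct and cumulative tracking, every regular one-parameter
exponential family, and a known or estimated context distribution. We also show
that the error guarantee, unlike the bound on the stopping time, fails when the
context distribution is estimated.
\end{abstract}

\section{Introduction}
In contextual best-arm identification (BAI), an agent sees a covariate before
each draw and looks for the arm whose reward is largest on average over the
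covariate. \citet{KatoAriu} derived a lower bound on the number of draws that
this takes. They proposed the Contextual Track-and-Stop (CTS) algorithm and
showed that its expected stopping time meets the bound as the error probability
tends to zero. This paper gives a short proof of that theorem. All statement
numbers from their paper, and all remarks on it, refer to its arXiv version.

The setting is as follows. There are $K\ge2$ arms and a set $\X$ of $D<\infty$
contexts. In round $t$, a context $X_t$ is drawn from a distribution $\zeta$,
independently of the past. The agent sees $X_t$, chooses $A_t\in[K]$, and
receives a reward $R_t$ with mean $\mu_{A_t,X_t}$ from a fixed one-parameter
exponential family. We discard contexts of probability zero, so that
$\zeta_{\min}=\min_x\zeta_x>0$. An instance is a pair
$\nu=((\mu_{a,x}),\zeta)$, and the marginalized mean of arm $a$ is
$\mu_a=\sum_x\zeta_x\mu_{a,x}$. Let $\Theta$ be the class of instances in which
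$\mu_a$ has a unique maximizer, the best arm. Let $\Theta_1\subset\Theta$ consist
of those with best arm $1$. We label the arms so that the true instance lies in
$\Theta_1$.

We call a pair $(a,x)$ a \emph{cell}. We write $N_x(t)$ for the number of visits
to context $x$ in the first $t$ rounds, and $N_{a,x}(t)$ for the number of draws
of cell $(a,x)$. The set of allocations is
$\W=\{w\in\mathbb{R}_+^{K\times D}:\sum_a w_{a,x}=1\text{ for all }x\}$, and
$\|\cdot\|$ is the maximum norm. A strategy consists of a sampling rule, a
stopping time $\tau$, and a recommended arm.

\begin{definition}
A strategy is $\delta$-PAC on a class of instances if, under each of them, it
stops almost surely and recommends a suboptimal arm with probability at most
$\delta$.
\end{definition}

\paragraph{Main results.}
Let $T^\star(\nu)$ be the constant in the lower bound
(Theorem~\ref{thm:lower}). Theorem~\ref{thm:main} shows that the stopping time
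$\tau_\delta$ of CTS satisfies
\begin{equation}\label{eq:goal}
\limsup_{\delta\to0}\frac{\E_\nu[\tau_\delta]}{\log(1/\delta)}\le T^\star(\nu)
\qquad\text{for every }\nu\in\Theta .
\end{equation}
This is Theorem~6.6 of \citet{KatoAriu} for Bernoulli rewards, and their
Corollary~6.7 for exponential families with known $\zeta$. One inequality gives
both, as well as their almost-sure bound (Proposition~6.5).

The proof has three parts. First, the optimal allocation is unique
(Proposition~\ref{prop:unique}). Second, the proportions of draws are close to
it after a constant times $S^2$ rounds, where $S$ is the time at which finitely
many i.i.d.\ averages settle near their means (Lemma~\ref{lem:track}). Third, the
stopping statistic grows linearly from then on. The tools are compactness, one
Lagrange multiplier, and the Chernoff bound. The proof of \eqref{eq:goal} uses no
result from the bandit literature.

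Two statements of \citet{KatoAriu} need correction. Their Theorem~6.6 is
introduced and proved as a result about CTS, but its printed hypothesis asks only
that the proportions of draws converge. For arbitrary sampling rules this is not
enough (Proposition~\ref{prop:as}), and Theorem~\ref{thm:main} gives a hypothesis
that is. Also, CTS is not $\delta$-PAC on $\Theta$ when $\zeta$ is estimated
(Proposition~\ref{prop:notpac}). Thus \eqref{eq:goal} holds whether or not
$\zeta$ is known, but it expresses optimality among $\delta$-PAC strategies only
when $\zeta$ is known.

\paragraph{Organization.}
Section~\ref{sec:lower} recalls the lower bound, and Section~\ref{sec:alloc}
studies the allocation that attains it. Section~\ref{sec:cts} describes CTS and
states the main theorem. Section~\ref{sec:counter} contains the two
counterexamples. Proofs are in the appendices. The whole proof of
\eqref{eq:goal} is in Appendices~\ref{app:alloc} and~\ref{app:main}.

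\paragraph{Related work.}
Track-and-Stop is due to \citet{GK}, and we keep their outline: estimate, track,
and compare the statistic with the threshold. \citet{KatoAriu} regard the optimal
allocation as non-unique in general. They therefore use the stability theory of
point-to-set maps, convexity of the optimal set, and a set-tracking lemma after
\citet{JP} that is proved by two inductions. They then treat the almost-sure and
expected stopping times separately, the latter through a family of good events
indexed by the horizon. Our proof needs none of these steps.

The closest work is that of \citet{Russac}, who compare arms with a control when
$\zeta$ is known. If the control is the best arm, their proportional mode
contains our allocation problem. They deduce asymptotic optimality from the
general theorems of \citet{DK} and \citet{KK}. Their Appendix~E obtains
uniqueness of the allocation from strict concavity of the objective, assuming
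that the divergence is strongly convex in its second argument. Uniqueness for
Bernoulli and Gaussian rewards should therefore be credited to them. Our argument
for it is of first order and assumes no convexity of the divergence, so it also
covers Poisson and exponential rewards.

\citet{Poiani} avoid continuity of the allocation in a non-contextual analysis,
but only for cumulative tracking, with sub-Gaussian rewards and bounded means.
CTS is stated with direct tracking, which can fail to approach a convex set of
optimal allocations that is not a single point \citep[Remark~8]{DK}.

Two devices that we use are old. Bounding a stopping time by a last exit time
goes back to \citet{Chernoff} and to the use of quick convergence by
\citet{Lai}; \citet{QinRusso} apply such a mode of convergence to direct tracking
without contexts. Bounding the count of an arm by looking at its last draw is
common in adaptive allocation \citep[e.g.,][]{CM}.

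\section{Lower Bound with Finite Contexts}\label{sec:lower}
The rewards have densities $\exp(\pi u-\psi(\pi))$, $\pi\in\Pi$, with respect to
a non-degenerate reference measure. As in \citet{Cappe}, the family is regular:
$\Pi$ is the natural parameter space and is open. The means then form an open
interval $I$; for Bernoulli rewards, $I=(0,1)$. Let $V(s)>0$ be the variance of
the member with mean $s$. The Kullback--Leibler divergence between two members is
\begin{equation}\label{eq:kl}
\kl(\mu,\lambda)=\int_\mu^\lambda\frac{s-\mu}{V(s)}\,\mathrm{d}s .
\end{equation}
The integral diverges at a finite endpoint of $I$. Indeed,
$\mathrm{d}s/V(s)=\mathrm{d}\pi$, and $\pi$ is unbounded there: otherwise $\psi$
would stay bounded up to a finite endpoint of $\Pi$, and Fatou's lemma would put
that endpoint in $\Pi$. Hence \eqref{eq:kl} defines a continuous map
$I\times\bar I\to[0,\infty]$ that is finite exactly on $I\times I$. Here $\bar I$
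is the closure of $I$ in $\mathbb{R}$. We use the convention $0\cdot\infty=0$ and
write $d$ for the Bernoulli divergence.

Let $\Alt(\nu)$ be the set of instances $((\lambda_{a,x}),\zeta)\in\Theta$ that
have the same context distribution as $\nu$ and a different best arm. For
$w\in\mathbb{R}_+^{K\times D}$, define
\[
m(w,\nu)=\inf_{\Alt(\nu)}\sum_{a,x}\zeta_xw_{a,x}\kl(\mu_{a,x},\lambda_{a,x}),
\qquad
T^\star(\nu)^{-1}=\sup_{w\in\W}m(w,\nu).
\]

\begin{theorem}[Kato and Ariu, Theorem~4.1]\label{thm:lower}
Let $\delta\in(0,1/2)$ and $\nu\in\Theta$. If a strategy is $\delta$-PAC on
$\{\nu\}\cup\Alt(\nu)$, then
$\E_\nu[\tau]\ge T^\star(\nu)\,d(\delta,1-\delta)$.
\end{theorem}
Appendix~\ref{app:lower} gives the standard proof for completeness. Note that
$d(\delta,1-\delta)\sim\log(1/\delta)$ as $\delta\to0$.

\section{Optimal Allocation with Finite Contexts}\label{sec:alloc}
This section shows that the supremum defining $T^\star(\nu)$ is attained at
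exactly one point. The proofs are in Appendix~\ref{app:alloc}.

\subsection{Simplification of the Lower Bound}
For $\nu\in\Theta_1$, $a\ne1$, and
$\lambda=(\lambda_{1,x},\lambda_{a,x})_{x\in\X}$, define the cost and the gap of
$\lambda$ by
\[
f_a(w,\nu,\lambda)=\sum_{c\in\{1,a\}}\sum_x\zeta_xw_{c,x}\kl(\mu_{c,x},\lambda_{c,x}),
\qquad
G_a(\zeta,\lambda)=\sum_x\zeta_x(\lambda_{1,x}-\lambda_{a,x}).
\]
In an alternative instance, some arm $a$ beats arm $1$. The other arms can be
left unchanged, apart from an arbitrarily small perturbation to break ties.
Therefore
\begin{equation}\label{eq:open}
m(w,\nu)=\min_{a\ne1}L_a(w,\nu),\qquad
L_a(w,\nu)=\inf\{f_a(w,\nu,\lambda):\lambda\in I^{2D},\ G_a(\zeta,\lambda)<0\}.
\end{equation}

\begin{lemma}\label{lem:cont}
The function $L_a$ is continuous on $\mathbb{R}_+^{K\times D}\times\Theta_1$, and
\begin{equation}\label{eq:closed}
L_a(w,\nu)=\min\{f_a(w,\nu,\lambda):\lambda\in\bar I^{2D},\ G_a(\zeta,\lambda)\le0\}.
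\end{equation}
\end{lemma}
In particular, $m(\cdot,\nu)$ attains its maximum $m^*=1/T^\star(\nu)$ on $\W$.
A minimizer in \eqref{eq:closed} differs from $\mu$, so $L_a>0$ at the uniform
allocation. Hence $0<m^*<\infty$.

\subsection{Uniqueness of the Optimal Allocation}
One usually solves the first-order condition of \eqref{eq:closed} for $\lambda$.
We solve it for $w$, in which it is linear.

\begin{lemma}\label{lem:foc}
Suppose that $L_a(w,\nu)>0$ and that $\lambda$ is a minimizer in
\eqref{eq:closed}. Then $\lambda_{c,x}\ne\mu_{c,x}$ for all $c\in\{1,a\}$ and
$x\in\X$. Moreover, $\lambda$ and $\nu$ determine the vector
$(w_{1,x},w_{a,x})_{x\in\X}$ up to a nonzero scalar factor.
\end{lemma}

Consequently, the midpoint of two distinct optimal allocations would do strictly
better against some arm $a$. That arm could then give some weight to arm $1$,
which helps against every other arm. This contradiction yields the following
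result.

\begin{proposition}\label{prop:unique}
For each $\nu\in\Theta_1$, the function $m(\cdot,\nu)$ has a unique maximizer
$w^*(\nu)$ on $\W$. The map $\nu\mapsto w^*(\nu)$ is continuous.
\end{proposition}
Relabeling the arms defines $w^*(\cdot)$ on all of $\Theta$. We write $w^*$ for
its value at the true instance.

\section{Contextual Track-and-Stop Algorithm}\label{sec:cts}
We now recall the algorithm of \citet{KatoAriu}. Let $\hat\mu_{a,x}(t)$ be the
empirical mean of cell $(a,x)$ after $t$ rounds. Let $\hat\zeta_x(t)=N_x(t)/t$ if
$\zeta$ is estimated and $\hat\zeta_x(t)=\zeta_x$ if it is known, and put
$\hat\nu(t)=((\hat\mu_{a,x}(t)),\hat\zeta(t))$. The plug-in allocation is
$w(t)=w^*(\hat\nu(t))$ when $\hat\nu(t)$ is defined and lies in $\Theta$. In the
other rounds, $w(t)$ may be any element of $\W$.

\subsection{Sampling Rule}
Suppose that $X_t=x$. If $\min_aN_{a,x}(t-1)<\sqrt{N_x(t-1)}-K/2$, the round is
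\emph{forced}, and CTS draws an arm that minimizes $N_{a,x}(t-1)$. Otherwise, it
draws an arm that maximizes the deficit $W_{a,x}(t)-N_{a,x}(t-1)$, where
\begin{equation}\label{eq:target}
W_{a,x}(t)=N_x(t)\,w_{a,x}(t-1)
\qquad\text{or}\qquad
W_{a,x}(t)=\sum_{s=1}^t\mathbf{1}[X_s=x]\,w_{a,x}(s-1).
\end{equation}
The first target gives direct tracking and is the one printed in the algorithm of
\citet{KatoAriu}. The second gives cumulative tracking and is the one used in
their proof. Our results hold for both.

For any sampling rule, run without stopping, and any $\eta>0$, let
\[
\sigma_\eta=\sup\Big\{t\ge1:\max_{a,x}\big|N_{a,x}(t)/t-\zeta_xw^*_{a,x}\big|>\eta\Big\},
\qquad \sup\emptyset=0 .
\]
The proportions of draws converge to $(\zeta_xw^*_{a,x})$ exactly when every
$\sigma_\eta$ is finite.

\begin{lemma}\label{lem:track}
Under CTS, $\sigma_\eta$ has finite moments of all orders for every $\eta>0$.
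\end{lemma}
The proof is in Appendix~\ref{app:track}.

\subsection{Threshold in the Stopping Rule}
For $a\ne b$, let
\[
Z_{a,b}(t)=\inf\Big\{\sum_{c\in\{a,b\}}\sum_xN_{c,x}(t)\,\kl(\hat\mu_{c,x}(t),\lambda_{c,x})
:\lambda\in I^{2D},\ \sum_x\hat\zeta_x(t)(\lambda_{a,x}-\lambda_{b,x})\le0\Big\}.
\]
Cells without draws contribute zero. If an empirical mean is an endpoint of $I$,
then $\kl(\cdot,\lambda)$ is read, as usual, as the Cram\'er transform of the
member with mean $\lambda$. The stopping time is
\[
\tau_\delta=\inf\{t\ge1:Z(t)>\beta(t,\delta)\},\qquad
Z(t)=\max_a\min_{b\ne a}Z_{a,b}(t).
\]
The algorithm recommends the maximizing arm, which is the empirical best arm. Our
$Z_{a,b}$ is the positive part of the generalized log-likelihood ratio of
\citet{KatoAriu}, so $Z(t)$ is their statistic.

We allow any positive threshold such that
\begin{equation}\label{eq:beta}
\beta(t,\delta)\le g(\delta)+h(t),\qquad
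0\le g(\delta)\sim\log(1/\delta)\ \text{ as }\delta\to0,\qquad h(t)=o(t).
\end{equation}
This includes both of their thresholds: $\log(2t(K-1)/\delta)$ for Bernoulli
rewards, and the one derived from \citet{KK} for exponential families. To keep
the paper self-contained, we also record a threshold whose validity follows from
a routine union bound.

\begin{proposition}\label{prop:pac}
Suppose that $\zeta$ is known. Let $q(\delta)$ be the value that a
$\mathrm{Gamma}(2D,1)$ variable exceeds with probability $\delta/(K-1)$. Then
$\beta(t,\delta)=q(\delta)+2D\log(2t(t+1))$ satisfies \eqref{eq:beta}. With this
threshold and any sampling rule, the probability of stopping and recommending a
suboptimal arm is at most $\delta$.
\end{proposition}
The proof is in Appendix~\ref{app:pac}.

\subsection{Sample Complexity Analysis}

\begin{theorem}\label{thm:main}
Let $\nu\in\Theta$, let $\zeta$ be known or estimated, and let the threshold
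satisfy \eqref{eq:beta}. Consider a sampling rule that does not depend on
$\delta$. For every $\varepsilon>0$, there are a constant $\eta>0$ and a random
variable $M$ with finite moments of all orders such that, almost surely,
\begin{equation}\label{eq:path}
\tau_\delta\le(1+\varepsilon)\,T^\star(\nu)\,g(\delta)+\sigma_\eta+M
\qquad\text{for all }\delta\in(0,1).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If every $\sigma_\eta$ is almost surely finite, then almost surely
$\tau_\delta<\infty$ for all $\delta$ and
$\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le T^\star(\nu)$.
\item[(ii)] If every $\sigma_\eta$ is integrable, then
$\limsup_{\delta\to0}\E_\nu[\tau_\delta]/\log(1/\delta)\le T^\star(\nu)$.
\end{enumerate}
Both conclusions hold for CTS, with either target in \eqref{eq:target}.
\end{theorem}
The proof is in Appendix~\ref{app:thm}. Combining the theorem with
Theorem~\ref{thm:lower} and Proposition~\ref{prop:pac} gives asymptotic
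optimality.

\begin{corollary}
Suppose that $\zeta$ is known. With the threshold of
Proposition~\ref{prop:pac}, CTS is $\delta$-PAC on the instances in $\Theta$ with
context distribution $\zeta$. For each of them,
$\E_\nu[\tau_\delta]/\log(1/\delta)\to T^\star(\nu)$ as $\delta\to0$.
\end{corollary}

\section{Two Counterexamples}\label{sec:counter}
The first example shows that the hypothesis of Theorem~\ref{thm:main}(ii) cannot
be weakened to that of Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:as}
For Bernoulli rewards, there is a sampling rule such that, for every
$\nu\in\Theta$, we have $N_{a,x}(t)/t\to\zeta_xw^*_{a,x}$ almost surely in every
cell, but $\E_\nu[\tau_\delta]=\infty$ for every $\delta$.
\end{proposition}

The second shows that Proposition~\ref{prop:pac} needs $\zeta$ to be known.

\begin{proposition}\label{prop:notpac}
Let $K=D=2$, let the rewards be Bernoulli, and let $\zeta$ be estimated. For any
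threshold satisfying \eqref{eq:beta} and all sufficiently small $\delta$, CTS is
not $\delta$-PAC on $\Theta$.
\end{proposition}

Both proofs are in Appendix~\ref{app:counter}. Proposition~\ref{prop:notpac}
contradicts Theorem~6.2 of \citet{KatoAriu}. The proof of that theorem treats the
true means as feasible for a constraint written with $\hat\zeta(t)$, which they
need not be. When $\zeta$ is unknown, alternatives that change $\zeta$ must also
be ruled out. \citet{Abouei} account for such alternatives in the related model
where the context is observed after the action.

\section{Conclusion}
The optimal allocation in contextual BAI with finite contexts is unique in every
regular one-parameter exponential family. Given this, the sample complexity of
CTS follows from counting draws along a single sample path, and the almost-sure
and expected bounds come from the same inequality.

\appendix

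\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume that $\E_\nu[\tau]<\infty$. Put
\[
w_{a,x}=\frac{1}{\E_\nu[\tau]}\sum_{t\ge1}\Prob_\nu(\tau\ge t,\ A_t=a\mid X_t=x).
\]
The event $\{\tau\ge t\}$ is independent of $X_t$, so $w\in\W$. Suppose that the
strategy is also $\delta$-PAC on an instance
$\nu'=((\lambda_{a,x}),\zeta')$ with a different best arm. By the
data-processing inequality, the expectation under $\nu$ of the log-likelihood
ratio of the first $\tau$ rounds is at least
$d(\Prob_\nu(\mathcal E),\Prob_{\nu'}(\mathcal E))$ for every event $\mathcal E$
determined by those rounds \citep{KCG,GMS}. Let $\mathcal E$ be the event that
the best arm of $\nu$ is recommended. Computing the expectation round by round
gives
\begin{equation}\label{eq:change}
\E_\nu[\tau]\Big(\KL(\zeta,\zeta')+\sum_{a,x}\zeta_xw_{a,x}\kl(\mu_{a,x},\lambda_{a,x})\Big)
\ge d(\delta,1-\delta).
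\end{equation}
Now take the infimum over $\nu'\in\Alt(\nu)$, for which $\zeta'=\zeta$. \qed

\section{Proofs of Results in Section~\ref{sec:alloc}}\label{app:alloc}

\subsection{Proof of Lemma~\ref{lem:cont}}
Join a feasible point $\lambda$ of \eqref{eq:closed} by a segment to a feasible
point of \eqref{eq:open}. The points of the segment other than $\lambda$ are
feasible for \eqref{eq:open}, and their costs tend to the cost of $\lambda$.
Hence the two infima agree.

Given a feasible point of \eqref{eq:closed}, replace $\lambda_{1,x}$ by
$\min(\lambda_{1,x},\mu_{1,x})$ and $\lambda_{a,x}$ by
$\max(\lambda_{a,x},\mu_{a,x})$. Then move in a straight line toward $\mu$ until
$G_a=0$. By \eqref{eq:kl}, the cost does not increase, and the resulting point
satisfies
\begin{equation}\label{eq:bounded}
\sum_{c\in\{1,a\}}\sum_x\zeta_x\,|\lambda_{c,x}-\mu_{c,x}|=\mu_1-\mu_a .
\end{equation}
So we may restrict \eqref{eq:closed} to a compact set, which stays bounded as
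$\nu$ varies locally. The function $f_a$ is jointly lower semicontinuous, so the
minimum is attained. Passing to a convergent subsequence of minimizers shows that
$L_a$ is lower semicontinuous. It is upper semicontinuous by \eqref{eq:open},
where each feasible $\lambda$ remains feasible near $(w,\nu)$ and has a
continuous cost. \qed

\subsection{Proof of Lemma~\ref{lem:foc}}
Let $i$ range over the cells of arms $1$ and $a$, and let
$J=\{i:\lambda_i\in I\}$. The cost is finite, so $w_i=0$ for $i\notin J$. Vary
the coordinates in $J$ while keeping the linear function $G_a$ fixed. By
\eqref{eq:kl}, there is a Lagrange multiplier $\kappa$ such that
\[
w_i\,(\lambda_i-\mu_i)=\kappa\,s_i\,V(\lambda_i)\qquad(i\in J),
\]
where $s_i=-1$ for arm $1$ and $s_i=1$ for arm $a$. If $\kappa=0$, every term of
the cost vanishes, contrary to $L_a(w,\nu)>0$. Thus $\kappa\ne0$. It follows that
$\lambda_i\ne\mu_i$ on $J$, and this is clear off $J$. Finally,
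$w_i=\kappa s_iV(\lambda_i)/(\lambda_i-\mu_i)$ on $J$ and $w_i=0$ off $J$. \qed

\subsection{Proof of Proposition~\ref{prop:unique}}
We omit $\nu$ from the notation. Suppose that $w\ne w'$ are both optimal. The
weights in each context sum to one, so $w_{a,x}\ne w'_{a,x}$ for some $x$ and
some $a\ne1$. Let $\bar w=(w+w')/2$. Then $\bar w_{a,x}>0$. Since $f_b$ is linear
in the allocation, $L_b(\bar w)\ge m^*$ for every $b\ne1$.

We claim that $L_a(\bar w)>m^*$. Otherwise, a minimizer $\lambda$ for
$L_a(\bar w)$ satisfies $f_a(w,\lambda)+f_a(w',\lambda)=2m^*$. Since $L_a(w)$ and
$L_a(w')$ are at least $m^*$, both terms equal $m^*$, and $\lambda$ is a
minimizer for both $w$ and $w'$. By Lemma~\ref{lem:foc}, $w$ and $w'$ are
proportional on the cells of arms $1$ and $a$. Their costs are equal and
positive, so the factor is one. This contradicts $w_{a,x}\ne w'_{a,x}$.

Obtain $\tilde w\in\W$ from $\bar w$ by moving a small weight $\gamma>0$ from
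$(a,x)$ to $(1,x)$. By continuity, $L_a(\tilde w)>m^*$. For $b\notin\{1,a\}$, a
minimizer $\lambda$ for $L_b(\tilde w)$ satisfies
\[
L_b(\tilde w)=f_b(\bar w,\lambda)+\gamma\zeta_x\kl(\mu_{1,x},\lambda_{1,x})
\ge m^*+\gamma\zeta_x\kl(\mu_{1,x},\lambda_{1,x}).
\]
In particular, $L_b(\tilde w)>0$, so the last term is positive by
Lemma~\ref{lem:foc}. Thus $m(\tilde w)>m^*$, which is impossible.

For continuity, let $\nu_k\to\nu$. We have
$m(w^*(\nu_k),\nu_k)\ge m(w^*(\nu),\nu_k)$. By Lemma~\ref{lem:cont}, every limit
point of $w^*(\nu_k)$ in the compact set $\W$ is optimal for $\nu$, and hence
equals $w^*(\nu)$. \qed

\section{Proofs of Lemma~\ref{lem:track} and Theorem~\ref{thm:main}}\label{app:main}
We generate the rewards in advance. Each cell has its own i.i.d.\ sequence,
independent of the other sequences and of the contexts, and the $k$th draw of the
cell reveals the $k$th term. Let $\bar Y_{a,x}(k)$ be the average of the first
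$k$ terms, so that $\hat\mu_{a,x}(t)=\bar Y_{a,x}(N_{a,x}(t))$. For $\rho>0$, let
$S_\rho$ be the least integer $n\ge1$ such that
\[
|\bar Y_{a,x}(k)-\mu_{a,x}|\le\rho\quad\text{and}\quad|N_x(k)/k-\zeta_x|\le\rho
\qquad\text{for all $a$, $x$, and $k\ge n$}.
\]
These are finitely many averages of i.i.d.\ variables whose moment generating
functions are finite near zero. By the Chernoff bound,
$\Prob_\nu(S_\rho>n)\le\sum_{k\ge n}C_1e^{-C_2k}$ for some $C_1,C_2>0$. Hence
$S_\rho$ has finite moments of all orders. The rest of the argument is
deterministic.

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}
Fix $\eta\in(0,1]$. By Proposition~\ref{prop:unique}, we can choose
$0<\rho\le\min(\eta,\zeta_{\min}/2)$ such that $\|\hat\nu(t)-\nu\|\le\rho$
implies $\hat\nu(t)\in\Theta_1$ and $\|w(t)-w^*\|\le\eta$. Put $S=S_\rho$ and
$t_0=\lceil4K^2S^2/\zeta_{\min}\rceil$.

\paragraph{Step 1: the estimates are accurate from round $t_0$ on.}
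Let $t\ge t_0$. Then $t\ge S$, so $N_x(t)\ge t\zeta_{\min}/2\ge2K^2S^2$. Suppose
that $N_{a,x}(t)<S$ for some cell. Before each of the last $KS$ visits to $x$ up
to round $t$, that context had been visited at least $K^2S^2$ times. Since
$KS-K/2\ge S$, each of these $KS$ rounds was forced and drew an arm whose count in
context $x$ was below $S$. But each arm has at most $S$ such draws, and arm $a$
has fewer, a contradiction. So all counts are at least $S$. Therefore
$\|\hat\nu(t)-\nu\|\le\rho$ and $\|w(t)-w^*\|\le\eta$.

\paragraph{Step 2: no cell is drawn too often.}
By Step~1, both targets in \eqref{eq:target} satisfy
\[
W_{a,x}(s)\le t_0+(w^*_{a,x}+\eta)N_x(s)\qquad\text{for all }s\ge1 .
\]
Let $s\le t$ be the last round in which $(a,x)$ was drawn, so that
$N_{a,x}(t)=N_{a,x}(s-1)+1$. If that round was forced, then
$N_{a,x}(s-1)\le\sqrt t$. Otherwise $N_{a,x}(s-1)\le W_{a,x}(s)$, because the
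deficits sum to one and arm $a$ had the largest. In both cases, and also if the
cell was never drawn,
\[
N_{a,x}(t)-w^*_{a,x}N_x(t)\le\eta t+t_0+\sqrt t+1 .
\]
For $t\ge t_0/\eta^2$, the right side is at most $4\eta t$. The left sides sum to
zero over $a$, so each has absolute value at most $4K\eta t$. Since also
$|N_x(t)/t-\zeta_x|\le\eta$, we obtain $\sigma_{5K\eta}\le t_0/\eta^2$. This
bound has finite moments of all orders, and $\eta$ was arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Put $r=m^*/(1+\varepsilon)$ and fix $r'\in(r,m^*)$. Let $\mathcal C$ be the set
of cells with $w^*_{a,x}>0$. Take $\eta>0$ with $2\eta\le\zeta_xw^*_{a,x}$ on
$\mathcal C$, and let $t>\sigma_\eta+S_\eta/\eta$. Then $t\ge S_\eta$, and every
cell in $\mathcal C$ has $N_{a,x}(t)\ge\eta t\ge S_\eta$. Define
\[
(\tilde w_{a,x},\tilde\mu_{a,x})=
\begin{cases}
\big(N_{a,x}(t)/(t\hat\zeta_x(t)),\ \hat\mu_{a,x}(t)\big)&\text{if }(a,x)\in\mathcal C,\\
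(0,\ \mu_{a,x})&\text{otherwise},
\end{cases}
\qquad\tilde\nu=((\tilde\mu_{a,x}),\hat\zeta(t)).
\]
We have $\|\tilde\nu-\nu\|\le\eta$ and $\|\tilde w-w^*\|\le4\eta/\zeta_{\min}$.
By Lemma~\ref{lem:cont}, a sufficiently small deterministic $\eta$ therefore
ensures that $\tilde\nu\in\Theta_1$ and $m(\tilde w,\tilde\nu)\ge r'$. Dropping
the terms of $Z_{1,a}(t)$ outside $\mathcal C$ and using \eqref{eq:closed} gives
\[
Z(t)\ge\min_{a\ne1}Z_{1,a}(t)\ge t\,m(\tilde w,\tilde\nu)\ge r't .
\]
Choose a constant $t_1$ such that $h(t)<(r'-r)t$ for all $t\ge t_1$. If also
$t\ge t_1$ and $t\ge g(\delta)/r$, then $Z(t)>rt+h(t)\ge\beta(t,\delta)$. Hence
\[
\tau_\delta\le g(\delta)/r+\sigma_\eta+S_\eta/\eta+t_1+1,
\]
which is \eqref{eq:path} with $M=S_\eta/\eta+t_1+1$.

For (i), divide \eqref{eq:path} by $\log(1/\delta)$, let $\delta\to0$, and then
let $\varepsilon\to0$ along a sequence. For (ii), take expectations first. By
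Lemma~\ref{lem:track}, CTS satisfies both hypotheses. \qed

\section{Proof of Proposition~\ref{prop:pac}}\label{app:pac}
The $\mathrm{Gamma}(2D,1)$ tail at $q$ is $e^{-q}\sum_{j<2D}q^j/j!$, so
$q(\delta)\sim\log(1/\delta)$ and \eqref{eq:beta} holds. With the notation of
Appendix~\ref{app:main}, let
\[
U_{a,x}=\sup_{k\ge1}\Big(k\,\kl(\bar Y_{a,x}(k),\mu_{a,x})-\log(2k(k+1))\Big)_+ .
\]
The Chernoff bound gives
$\Prob_\nu(k\,\kl(\bar Y_{a,x}(k),\mu_{a,x})>z)\le2e^{-z}$. Summing over $k$, we
get $\Prob_\nu(U_{a,x}>u)\le e^{-u}$ for $u\ge0$. The variables $U_{a,x}$ are
independent, so a sum of $2D$ of them exceeds $q(\delta)$ with probability at
most $\delta/(K-1)$.

Suppose that the algorithm stops in round $t$ and recommends $a\ne1$. Since
$\hat\zeta(t)=\zeta$, the true means are feasible in $Z_{a,1}(t)$. Thus
\[
\beta(t,\delta)<Z_{a,1}(t)\le\sum_{c\in\{1,a\}}\sum_xU_{c,x}+2D\log(2t(t+1)),
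\]
and the double sum exceeds $q(\delta)$. A union bound over $a\ne1$ completes the
proof. \qed

\section{Proofs of Results in Section~\ref{sec:counter}}\label{app:counter}

\subsection{Proof of Proposition~\ref{prop:as}}
Draw one fixed arm until the round
$H=\min\{2n:\sum_{k=1}^n(R_{2k}-R_{2k-1})=1\}$, and then start the CTS sampling
rule afresh. The sum is a non-degenerate symmetric random walk with steps in
$\{-1,0,1\}$. Hence $H<\infty$ almost surely, and $\E_\nu[H]=\infty$ by Wald's
identity. The proportions converge almost surely by Lemma~\ref{lem:track}.

Up to round $H$, every pair of arms contains an arm with no data. In $Z_{a,b}(t)$,
its coordinates of $\lambda$ can be set equal to those of the other arm at no
cost. So $Z(t)=0$ for $t\le H$, and $\tau_\delta>H$. \qed

\subsection{Proof of Proposition~\ref{prop:notpac}}
Let $\nu$ and $\nu'$ share the means $\mu_{1,1}=\mu_{2,2}=0.99$ and
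$\mu_{1,2}=\mu_{2,1}=0.01$, and let their context distributions be
$\zeta=(0.51,0.49)$ and $\zeta'=(0.49,0.51)$. Their best arms differ, and
\[
\KL(\zeta,\zeta')=0.02\log(51/49)\le0.04/49<8.2\times10^{-4}.
\]
Under $\nu$, we have $\mu_1-\mu_2=0.0196$. For the uniform allocation, take a
minimizer in \eqref{eq:closed} that satisfies \eqref{eq:bounded}, and put
$u_{c,x}=|\lambda_{c,x}-\mu_{c,x}|$. Then $u_{c,x}\le0.0196/0.49=0.04$. So
$V(s)=s(1-s)\le0.05$ between $\mu_{c,x}$ and $\lambda_{c,x}$, and \eqref{eq:kl}
gives $\kl(\mu_{c,x},\lambda_{c,x})\ge10u_{c,x}^2$. By the Cauchy--Schwarz
inequality,
\[
T^\star(\nu)^{-1}\ge5\sum_{c,x}\zeta_xu_{c,x}^2\ge\tfrac52(0.0196)^2
>9.6\times10^{-4}>\KL(\zeta,\zeta').
\]
If CTS is $\delta$-PAC on $\{\nu,\nu'\}$, then \eqref{eq:change} gives
$\E_\nu[\tau_\delta]\ge d(\delta,1-\delta)/\KL(\zeta,\zeta')$. For all
sufficiently small $\delta$, this contradicts Theorem~\ref{thm:main}. \qed

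\end{document}
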